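# A Short Proof of Strong Convergence for Mixed Equilibrium Problems with Infinitely Many Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Joomwong's strong convergence theorem in a real Hilbert space. The theorem concerns a viscosity scheme for a monotone mixed equilibrium problem, a variational inequality with an inverse-strongly monotone mapping, and countably many nonexpansive mappings, under the assumption that a common solution exists. The proof examines only the steps at which the distance to the expected limit fails to contract, and it treats all three problems by one lemma. It uses only part of the original conditions on the parameters.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem [1] asks for $z\in\operatorname{dom}\varphi$ with
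$$\Theta(z,y)+\varphi(y)-\varphi(z)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{MEP}(\Theta,\varphi)$ for its solution set, and $\mathrm{EP}(\Theta)$ when $\varphi=0$. For $A:C\to H$, the set $\mathrm{VI}(A,C)$ consists of the points $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$. For $\alpha>0$, we call $A$ $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The fixed point set of a mapping $T$ is $F(T)$.

From nonexpansive mappings $T_k:C\to C$ and weights $t_k\in(0,1)$, Shimoji and Takahashi [2] built the $W$-mappings
$$U_{n,n+1}=I,\qquad U_{n,k}=t_kT_kU_{n,k+1}+(1-t_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{1.2}$$
Zhao and He [3] used them to approximate a common fixed point that also solves an equilibrium problem and a variational inequality. Joomwong [4] added the function $\varphi$ and a viscosity term in the sense of Moudafi [5], which led to the scheme
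$$\begin{gathered}
\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=s_nP_C(u_n-\lambda_nAu_n)+(1-s_n)x_n,\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n).
\end{gathered}\tag{1.3}$$
Its strong convergence is [4, Theorem 3.1]. The proof there compares consecutive steps in order to apply Suzuki's lemma [6]. It also relies on the limit mapping $W=\lim_n W_n$, Opial's condition, a resolvent lemma, and Xu's lemma on recursive inequalities [7].

Maingé [8] introduced a way to avoid comparing consecutive steps: one studies the indices at which the error increases and treats an eventually monotone error separately. General convergence theorems in this line were given by Aoyama and Kohsaka [9] and by Aoyama and Toyoda [10].

The closest earlier argument known to us is that of Sulaver [11], for a related scheme with $W$-mappings. It dispenses with the limit $W$, allows all weights in $(0,1)$, and puts no condition on $r_{n+1}-r_n$. It combines a descent estimate for $W_n$ with a comparison of resolvents, averagedness of the projected steps, and the demiclosedness principle. It then proves boundedness and treats Maingé's two cases, one of them by the argument of Xu's lemma.

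The proof below shortens this route in three ways.

1. With $d_n$ the distance from $x_n$ to the expected limit, we study the indices at which $d_{n+1}^2>(1-c\alpha_n)d_n^2$ for a fixed $c>0$, instead of those at which $d_{n+1}>d_n$. At these indices a single inequality, (3.7), yields boundedness, vanishing residuals, and convergence. If there are only finitely many, convergence is immediate. Neither a preliminary boundedness proof nor Xu's lemma is needed.
2. All three constraints are read as problems of the form (1.1). One application of Minty's argument then replaces the demiclosedness principle, the comparison of resolvents, and the separate proofs that the solution sets are convex.
3. The residuals are obtained by reading the convex combinations in (1.2) and (1.3) backwards. We need no averagedness estimate for $P_C(I-\lambda_nA)$, only its nonexpansiveness.

Several ingredients are known, and we prove them for completeness. Lemma 2.1 is Minty's argument [12] in the form used by Blum and Oettli [13]. Lemma 2.2 is a version of the classical resolvent theorem [13, 14]. Inequality (3.4) and its use in (3.8) appear in the proof of [11, Theorem 3.1]. The final passage to the last exceptional index is Maingé's device [8].

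## 2. Preliminaries

We use Banach's contraction principle and the following textbook facts. Bounded closed convex subsets of $H$ are weakly compact and weakly sequentially compact. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is the unique point of $K$ such that
$$\langle x-P_Kx,y-P_Kx\rangle\le0,\quad\forall y\in K.\tag{2.1}$$
For $y,z\in H$ and $t\in[0,1]$,
$$\|ty+(1-t)z\|^2=t\|y\|^2+(1-t)\|z\|^2-t(1-t)\|y-z\|^2.\tag{2.2}$$

An $\alpha$-inverse-strongly monotone mapping $A$ is monotone and $1/\alpha$-Lipschitz. For $\lambda>0$ it satisfies
$$\|(x-y)-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.$$
Thus $P_C(I-\lambda A)$ is nonexpansive for $0<\lambda\le2\alpha$. By (2.1), it fixes each point of $\mathrm{VI}(A,C)$.

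As in [4], the bifunction is subject to the following conditions, for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

These conditions hold for $\Theta_B(x,y)=\langle Bx,y-x\rangle$ whenever $B:C\to H$ is monotone and continuous. In particular, they hold for $B=A$, and for $B=I-T$ with $T:C\to C$ nonexpansive. Moreover,
$$\mathrm{VI}(A,C)=\mathrm{MEP}(\Theta_A,0),\qquad F(T)=\mathrm{MEP}(\Theta_{I-T},0).\tag{2.3}$$
For the second equality, take $y=Tz$ in (1.1).

In the next two lemmas, $\Theta$ satisfies (A1)–(A4) and $\varphi$ is proper, convex, and lower semicontinuous.

**Lemma 2.1.** *The set $\mathrm{MEP}(\Theta,\varphi)$ is closed and convex, and it consists of the points $z\in C$ such that*
$$\Theta(y,z)+\varphi(z)\le\varphi(y),\quad\forall y\in\operatorname{dom}\varphi.\tag{2.4}$$
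*Furthermore, if $z_n\in\operatorname{dom}\varphi$, $z_n\rightharpoonup z$, $e_n\to0$ in $H$, and*
$$\Theta(z_n,y)+\varphi(y)-\varphi(z_n)\ge\langle e_n,y-z_n\rangle,\quad\forall y\in C,\tag{2.5}$$
*then $z\in\mathrm{MEP}(\Theta,\varphi)$.*

*Proof.* By (A2), (1.1) implies (2.4). Conversely, let $z$ satisfy (2.4), so that $z\in\operatorname{dom}\varphi$. For $y\in\operatorname{dom}\varphi$ and $0<t<1$, put $y_t=ty+(1-t)z$. Then $\Theta(y_t,z)\le\varphi(y_t)-\varphi(z)\le t(\varphi(y)-\varphi(z))$, so (A1) and (A4) give
$$0=\Theta(y_t,y_t)\le t\Theta(y_t,y)+(1-t)t\big(\varphi(y)-\varphi(z)\big).$$
Dividing by $t$ and using (A3), we obtain (1.1). The set defined by (2.4) is closed and convex by (A4).

Finally, (2.5) and (A2) give $\Theta(y,z_n)+\varphi(z_n)\le\varphi(y)+o(1)$ for each $y\in\operatorname{dom}\varphi$. Weak lower semicontinuity then yields (2.4). □

**Lemma 2.2.** *Let $p\in\mathrm{MEP}(\Theta,\varphi)$, $x\in H$, and $r>0$. Exactly one $u\in\operatorname{dom}\varphi$ satisfies*
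$$\Theta(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C,\tag{2.6}$$
*and for this point*
$$\|u-x\|^2\le\|x-p\|^2-\|u-p\|^2.\tag{2.7}$$

*Proof.* Suppose that $u,u'$ solve (2.6) for $x,x'$, respectively. Test each inequality at the other solution and add. By (A2),
$$\langle u-u',(x-u)-(x'-u')\rangle\ge0.$$
The choice $x'=x$ gives uniqueness. The choice $x'=u'=p$ gives $\langle u-p,x-u\rangle\ge0$, which is (2.7).

It remains to prove existence, which serves only to show that (1.3) is well defined. Put $\psi=\varphi+\|\cdot-x\|^2/(2r)$ and consider the closed convex sets
$$K_y=\{z\in C:\Theta(y,z)+\psi(z)\le\psi(y)\},\qquad y\in\operatorname{dom}\varphi.$$
Since $p$ solves (1.1), every $z\in K_p$ satisfies $\|z-x\|\le\|p-x\|$. Hence $K_p$ is weakly compact.

Given $y_1,\dots,y_m\in\operatorname{dom}\varphi$, let $M_{ij}=\Theta(y_i,y_j)+\psi(y_j)-\psi(y_i)$, so that $M_{ij}+M_{ji}\le0$. With $\mu,\nu$ ranging over probability vectors,
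$$\min_\mu\max_\nu\nu^{\mathsf T}M\mu=\max_\nu\min_\mu\nu^{\mathsf T}M\mu\le\max_\nu\nu^{\mathsf T}M\nu\le0.$$
The equality is von Neumann's minimax theorem [15], valid for every real matrix. For a minimizing $\mu$, convexity places $\sum_j\mu_jy_j$ in every $K_{y_i}$. By weak compactness, some $u$ lies in all the sets $K_y$.

Since $\|u-x\|^2\ge\|y-x\|^2+2\langle y-x,u-y\rangle$, this $u$ satisfies (2.4) for the bifunction $(z,y)\mapsto\Theta(z,y)+r^{-1}\langle z-x,y-z\rangle$. That bifunction satisfies (A1)–(A4), so Lemma 2.1 gives (2.6). □

## 3. Main Results

**Theorem 3.1.** *Let $\Theta$ satisfy (A1)–(A4), and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $T_1,T_2,\ldots:C\to C$ be nonexpansive, and assume that*
$$\Omega:=\bigcap_{k=1}^\infty F(T_k)\cap\mathrm{VI}(A,C)\cap\mathrm{MEP}(\Theta,\varphi)\ne\emptyset.$$
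*Let $f:C\to C$ be a contraction with coefficient $\beta\in(0,1)$. Let $\alpha_n,\beta_n,\gamma_n,s_n\in[0,1]$, $t_n\in(0,1)$, and $r_n>0$, and assume that*

- (i) $\alpha_n+\beta_n+\gamma_n=1$;
- (ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (iii) $\limsup_n\beta_n<1$;
- (iv) $0<\liminf_ns_n\le\limsup_ns_n<1$;
- (v) $\lambda_n\in[a,2\alpha]$ *for some* $a>0$;
- (vi) $\liminf_nr_n>0$.

*Then, for every $x_1\in C$, the scheme (1.3) is well defined, and $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ converge strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

*Proof.* The scheme is well defined by Lemma 2.2. By (2.3) and Lemma 2.1, $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $x^*$. Put $g=f(x^*)-x^*$ and $d_n=\|x_n-x^*\|$. By (2.1),
$$\langle g,z-x^*\rangle\le0,\quad\forall z\in\Omega.\tag{3.1}$$
Write $Q_n=P_C(I-\lambda_nA)$, $w_n=Q_nu_n$, $v_n=Q_ny_n$, and $v_{n,k}=U_{n,k}v_n$. Then $v_{n,n+1}=v_n$, $v_{n,1}=W_nv_n$, and
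$$y_n=s_nw_n+(1-s_n)x_n,\qquad v_{n,k}=t_kT_kv_{n,k+1}+(1-t_k)v_n\quad(1\le k\le n).\tag{3.2}$$

*First, we estimate one step.* Let $\delta_n(y)=d_n^2-\|y-x^*\|^2$. We have $\delta_n(x_n)=0$, and $\delta_n(u_n)\ge\|u_n-x_n\|^2$ by (2.7). The mappings $Q_n$ and $T_k$ are nonexpansive and fix $x^*$, so applying them does not decrease $\delta_n$. Hence (2.2), applied to (3.2), gives
$$\delta_n(v_n)\ge\delta_n(y_n)\ge s_n\|u_n-x_n\|^2+s_n(1-s_n)\|w_n-x_n\|^2,\tag{3.3}$$
$$\delta_n(v_{n,k})\ge t_k\delta_n(v_{n,k+1})+(1-t_k)\delta_n(v_n)+t_k(1-t_k)\|T_kv_{n,k+1}-v_n\|^2.\tag{3.4}$$
By downward induction on $k$, every term in (3.4) is nonnegative.

Put $c=(1-\beta^2)/2$. Since
$$x_{n+1}-x^*-\alpha_ng=\alpha_n\big(f(x_n)-f(x^*)\big)+\beta_n(x_n-x^*)+\gamma_n(v_{n,1}-x^*),$$
convexity of the squared norm gives
$$\|x_{n+1}-x^*-\alpha_ng\|^2\le(1-2c\alpha_n)d_n^2-\gamma_n\delta_n(v_{n,1}).\tag{3.5}$$
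In particular,
$$d_{n+1}\le d_n+\alpha_n\|g\|.\tag{3.6}$$

*Next, we isolate the steps that fail to contract.* Let
$$J=\{n: d_{n+1}^2>(1-c\alpha_n)d_n^2\}.$$
If $J$ is finite, then $d_n\to0$ because $\sum_n\alpha_n=\infty$. So assume that $J$ is infinite.

The left side of (3.5) is at least $d_{n+1}^2-2\alpha_n\langle g,x_{n+1}-x^*\rangle$. Therefore, for $n\in J$,
$$c\alpha_nd_n^2+\gamma_n\delta_n(v_{n,1})<2\alpha_n\langle g,x_{n+1}-x^*\rangle\le2\alpha_n\|g\|(d_n+\|g\|).\tag{3.7}$$
This forces $\alpha_n>0$ and $cd_n^2<2\|g\|(d_n+\|g\|)$, so $\{x_n\}_{n\in J}$ is bounded. Since $\alpha_n\to0$ and $\liminf_n\gamma_n>0$, it also gives $\delta_n(v_{n,1})\to0$ along $J$.

*Now we show that the residuals vanish along $J$.* All limits in this paragraph are taken along $J$. By (3.4) with $k=1$, we have $\delta_n(v_n)\to0$. Upward induction in (3.4) shows, for every fixed $k$, that $\delta_n(v_{n,k})\to0$ and $T_kv_{n,k+1}-v_n\to0$. By (3.2), also $v_{n,k}-v_n\to0$ for every $k$. Consequently,
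$$\|T_kv_n-v_n\|\le\|v_n-v_{n,k+1}\|+\|T_kv_{n,k+1}-v_n\|\to0.\tag{3.8}$$
From (3.3) and (iv) we get $u_n-x_n\to0$ and $w_n-x_n\to0$. Hence $y_n-x_n\to0$ and $\|v_n-w_n\|\le\|y_n-u_n\|\to0$, and so
$$x_{n+1}-x_n=\alpha_n\big(f(x_n)-x_n\big)+\gamma_n(v_{n,1}-x_n)\to0.$$

*Finally, we pass to the limit.* Take any subsequence of $\{x_n\}_{n\in J}$ that converges weakly, say to $z$. Along it, $u_n$, $w_n$, $v_n$, and $x_{n+1}$ also converge weakly to $z$. Inequality (2.5) holds for each row of the following table.

| Problem | $z_n$ | $e_n$ | Reason |
|---|---|---|---|
| $(\Theta,\varphi)$ | $u_n$ | $(x_n-u_n)/r_n$ | first line of (1.3) |
| $(\Theta_A,0)$ | $w_n$ | $Aw_n-Au_n+(u_n-w_n)/\lambda_n$ | (2.1) for $w_n=Q_nu_n$ |
| $(\Theta_{I-T_k},0)$ | $v_n$ | $v_n-T_kv_n$ | both sides are equal |

In the three rows, $e_n\to0$ by (vi), by (v) and the Lipschitz continuity of $A$, and by (3.8), respectively. Lemma 2.1 and (2.3) give $z\in\Omega$. By (3.7) and (3.1), along this subsequence,
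$$cd_n^2<2\langle g,x_{n+1}-x^*\rangle\longrightarrow2\langle g,z-x^*\rangle\le0.$$
Every subsequence of the bounded sequence $\{x_n\}_{n\in J}$ has a weakly convergent subsequence, so $d_n\to0$ along $J$.

For $n\ge\min J$, let $j$ be the largest element of $J$ with $j\le n$. Then $j\to\infty$ as $n\to\infty$. The distance does not increase at steps outside $J$, so (3.6) gives
$$d_{n+1}\le d_{j+1}\le d_j+\alpha_j\|g\|\longrightarrow0.$$

Thus $x_n\to x^*$, whether $J$ is finite or infinite. Since $\delta_n(u_n)\ge0$ and $\delta_n(y_n)\ge0$, also $u_n\to x^*$ and $y_n\to x^*$. □

Restricting the parameters gives Joomwong's theorem.

**Corollary 3.2** (see [4, Theorem 3.1]). *Let $\Theta$, $\varphi$, $A$, $\{T_k\}$, $f$, and $\Omega\neq\emptyset$ be as in Theorem 3.1. Let $\alpha_n,\beta_n,\gamma_n,s_n\in[0,1]$ and $r_n>0$ satisfy (i), (ii), and (vi). Assume that $\lambda_n\in[a,b]\subset(0,2\alpha)$, that $0<t_n\le b'<1$, and that*
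$$0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\qquad0<\liminf_ns_n\le\limsup_ns_n<\tfrac12,$$
$$|s_{n+1}-s_n|\to0,\qquad|\lambda_{n+1}-\lambda_n|\to0,\qquad|r_{n+1}-r_n|\to0.$$
*Then, for every $x_1\in C$, the sequence $\{x_n\}$ in (1.3) converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* These assumptions imply those of Theorem 3.1. □

The statement in [4] also assumes either a coercivity condition (B1) or the boundedness (B2) of $C$. Neither was used above. Properness of $\varphi$ is implicit in [4], since solutions of (1.1) lie in $\operatorname{dom}\varphi$.

With $\varphi=0$ and a constant mapping $f$, we recover the theorem of Zhao and He under the weaker conditions of Theorem 3.1.

**Corollary 3.3** (compare [3, Theorem 2.1]). *Under the assumptions of Theorem 3.1, let $\varphi=0$ and $f\equiv u$ for some $u\in C$. Then the sequence $\{x_n\}$ in (1.3) converges strongly to the projection of $u$ onto $\bigcap_kF(T_k)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\Theta)$.*

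## References

[1] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, pp. 186–201, 2008.

[2] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[3] J. Zhao and S. He, "A new iterative method for equilibrium problems and fixed point problems of infinitely nonexpansive mappings and monotone mappings," *Applied Mathematics and Computation*, vol. 215, pp. 670–680, 2009.

[4] J. Joomwong, "Strong convergence for mixed equilibrium problems of infinitely nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 756492, 2010.

[5] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

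[6] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[7] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[8] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[9] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[10] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757.

[11] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

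[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[13] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[14] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[15] J. von Neumann, "Zur Theorie der Gesellschaftsspiele," *Mathematische Annalen*, vol. 100, pp. 295–320, 1928.
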